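# Coordinated neighborhood sampling at all depths at once

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete node embedding represents each node by coordinated samples from its $k$-hop neighborhood, and it is recomputed for every depth $k$. We ask how often the sample of a node changes as $k$ grows. For uniform sampling the classical answer is $O(\log n)$. We study the question for the $L_1$ and $L_2$ distributions of Kutzkov's LoNe Sampler, treating even and odd depths separately.

On regular graphs, and on all undirected graphs after degree normalization, the expected number of changes over all depths is again $O(\log n)$. In particular, the entire trajectory of a random walk distribution has logarithmic total variation length. We also compute these samples, for all nodes and depths and with small error probability, in near-linear time. Unnormalized walk counts behave differently. Up to depth $K$, the worst case is $\Theta(\sqrt{K\log n})$ changes for $L_2$ sampling, and the same up to a factor $\sqrt{\log n}$ for $L_1$ sampling.

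## 1 Introduction

Many graph learning methods describe a node by summarizing its surroundings. In a *discrete* embedding the summary is a vector of sampled nodes, drawn with shared randomness so that similar nodes tend to receive equal samples. The LoNe Sampler of Kutzkov [1] samples $x$ for $u$ with probability proportional to the $p$-th power of the number of short walks from $u$ to $x$, for $p\in\{0,1,2\}$.

The depth $k$ of the walks must be fixed in advance. The experiments in [1] try several depths and find that the best one depends on the graph. One would therefore like to store the samples for every depth. It suffices to record the depths at which the sample changes, so the question is how many there are.

For $p=0$ the neighborhood only grows, and the successive samples are the record minima of a random permutation. There are about $\ln n$ of them, which is the basis of Cohen's all-distances sketches [2, 3]. This argument fails for $p>0$, where the weight of a node can rise and fall many times. As an example, attach a small clique to $u$ by a short path and a larger clique by a long path. Most walks first end in the small clique. The large one takes over later, possibly long after the neighborhood has stopped growing.

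Our contributions are the following.

- **Logarithmic sketches.** On regular graphs, and on arbitrary undirected graphs with degree normalization, the exact $L_1$ or $L_2$ samples of a node at all depths fit in a list of expected length $O(\log n)$. This is optimal. For the transition matrix $P$ of the random walk, the underlying estimate is
$$\sum_x\sum_{k\ge0}\bigl|P^{k+2}(u,x)-P^k(u,x)\bigr|=O(\log n).$$
It strengthens the bound $\sum_x\sup_kP^k(u,x)=O(\log n)$ of Norris, Peres and Zhai [4].

- **A square-root law for walk counts.** Without normalization, the depths up to $K$ need $O(\sqrt{K\log n})$ entries for $p=2$ and $O(\sqrt K\log n)$ for $p=1$. For $\ln n\le K\le n^{1/30}$, every way of coordinating the samples needs $\Omega(\sqrt{K\log n})$ entries in the worst case. We leave a gap for $p=1$, but show that the $L_2$ bound is false there for some $K$.

- **Near-linear construction.** In the normalized case we build lists for all nodes and all depths in time $m\varepsilon^{-4}\,\mathrm{polylog}\,n$. Each lookup is correct with probability $1-\varepsilon$. The running time in [1] is at least of order $mk$ for the single depth $k$.

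**Organization of the paper.** Section 2 defines the problem. Section 3 proves the upper and lower bounds on the sketch size, and Section 4 gives the algorithm. Section 5 discusses related work and Section 6 concludes.

## 2 Notation and overview of techniques

The graph is connected and undirected, with $n\ge3$ nodes, $m$ edges and adjacency matrix $A$. Let $B$ be either $A$ or $I+A$. Write $\delta(x)$ for the row sums of $B$, and put
$$D=\mathrm{diag}(\delta),\qquad P=D^{-1}B,\qquad \bar B=D^{-1/2}BD^{-1/2}.$$
Note that $\sum_x\delta(x)\le n^2$. Throughout, $p\in\{1,2\}$.

**Frequency vectors.** We consider two kinds.

- *Walk counts* are $f_u^k=B^ke_u$. The update rule of [1] computes these with $B=I+A$. The cumulative counts $\sum_{i\le k}A^ie_u$, also used in [1], are treated at the end of Section 3.
- *Normalized frequencies* are $f_u^k=D^{1/p-1/2}\bar B^ke_u$. For $p=1$ this is proportional to the law $P^k(u,\cdot)$ of the random walk. For $p=2$ it is the usual symmetric normalization.

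On a regular graph the two kinds are proportional.

**$L_p$ sampling.** The $L_p$ distribution of a vector $f\ge0$ is $q(x)=f(x)^p/\|f\|_p^p$. We write $q_u^k$ for that of $f_u^k$, and $\mathrm{TV}$ for total variation distance. For unit vectors $a,b$, Cauchy–Schwarz gives
$$\tfrac12\sum_x|a(x)^2-b(x)^2|\le\tfrac12\|a-b\|_2\|a+b\|_2=\sqrt{1-\langle a,b\rangle^2}.\tag{1}$$
By (1) and the triangle inequality, the $L_p$ distributions of $f$ and $f'$ satisfy
$$\mathrm{TV}(q,q')\le2\|f-f'\|_p/\|f\|_p.\tag{2}$$

**Coordination.** The threshold rule of [1] can leave a node without a sample, so we use the closely related exponential race. Draw independent standard exponentials $\xi_x$, once for all nodes and depths, and set
$$s_u^k=\arg\min_x\ \xi_x/q_u^k(x).$$
Then $s_u^k$ has law $q_u^k$. The samples $s,s'$ of any two distributions $q,q'$ satisfy the known bound [6, 7]
$$\Pr[s\ne s']\le2\,\mathrm{TV}(q,q').\tag{3}$$
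Indeed, for $x$ in both supports, both samples equal $x$ with probability
$$\Bigl(\sum_y\max\Bigl\{\frac{q(y)}{q(x)},\frac{q'(y)}{q'(x)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{q(x),q'(x)\}}{1+\mathrm{TV}(q,q')},$$
and summing over $x$ gives (3). We describe one embedding coordinate. Further coordinates use fresh randomness.

**Work objective.** The *all-depths sketch* of $u$ lists the pairs $(k,s_u^k)$ with $k\le1$ or $s_u^k\ne s_u^{k-2}$. To find $s_u^k$, take the last entry of the same parity whose depth is at most $k$. The parities are separated because a walk on a bipartite graph changes sides at every step. Put
$$\tau_k=\mathrm{TV}(q_u^k,q_u^{k+2}),\qquad\Lambda_K=\sum_{k<K}\tau_k.$$
By (3), the sketch up to depth $K$ has expected size at most $2+2\Lambda_K$. Our goal is to bound $\Lambda_K$. All upper bounds hold with any nonzero nonnegative vector in place of $e_u$.

## 3 All-depths sketches

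### 3.1 A growth inequality

A walk in an undirected graph can be lengthened by two steps by going back and forth along any of its edges. Hence the weight of a set of endpoints cannot drop abruptly. Sağlam [5] made this idea quantitative with an entropy argument. We need a version that retains the terms at the two ends of the walk, and we give a direct proof.

**Lemma 1.** *Let $S$ be a symmetric nonnegative matrix and let $f,g\ge0$. Put $f_j=S^jf$, $g_j=S^jg$ and $c_j=\langle g,S^jf\rangle$. Suppose $N\ge1$ and $c_N>0$. Draw $(X_0,\dots,X_N)$ with probability proportional to $f(X_0)\prod_iS(X_{i-1},X_i)\,g(X_N)$. Then*
$$N\ln\frac{c_{N+2}}{c_N}\ \ge\ \mathbb E\ln\frac{f_N(X_N)\,g_N(X_0)}{f(X_0)\,g(X_N)}.$$

**Proof.** For $1\le i\le N$ consider the positive random variable
$$Y_i=\frac{f_i(X_i)}{f_{i-1}(X_{i-1})}\cdot\frac{g_{N-i+1}(X_{i-1})}{g_{N-i}(X_i)}.$$
The pair $(X_{i-1},X_i)$ equals $(y,x)$ with probability $f_{i-1}(y)S(y,x)g_{N-i}(x)/c_N$. By symmetry of $S$,
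$$\mathbb EY_i\le\frac1{c_N}\sum_{x,y}f_i(x)S(x,y)g_{N-i+1}(y)=\frac{c_{N+2}}{c_N}.$$
Jensen's inequality gives $\mathbb E\ln Y_i\le\ln(c_{N+2}/c_N)$. Sum over $i$ and note that $\prod_iY_i$ telescopes. ∎

The next lemma bounds the movement of the distribution by changes in the growth rate of the norm.

**Lemma 2.** *Let $S$ be symmetric and nonnegative with no zero row, and let $0\ne f\ge0$. Let $q_k$ be the $L_p$ distribution of $f_k=S^kf$. Put $F_k=\|f_k\|_p^p$, $r_k=\ln(F_{k+1}/F_k)$ and $\tau_k=\mathrm{TV}(q_k,q_{k+2})$.*

*(a) For $1\le N\le k$,*
$$\tau_k\le\ln\frac{F_{k+2}}{F_k}-\frac2N\ln\frac{F_k}{F_{k-N}}+\frac{4\ln n}N.$$

*(b) If $p=2$, then $\tau_k^2\le r_{k+1}-r_k$.*

**Proof.** (a) Fix $x$ with $f_k(x)>0$. Apply Lemma 1 to the start vector $f_{k-N}$ and $g=e_x$, so that $c_N=f_k(x)$. The law of $X_0$ is $f_{k-N}\,g_N/c_N$, hence
$$\mathbb E\,[f_{k-N}(X_0)/g_N(X_0)]\le\|f_{k-N}\|_2^2/c_N.$$
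Using Jensen's inequality and $\|\cdot\|_2\le\|\cdot\|_p$, we get
$$N\ln\frac{f_{k+2}(x)}{f_k(x)}\ge2\ln\frac{f_k(x)}{\|f_{k-N}\|_p}.$$
Let $c$ denote the first two terms of the claimed bound. The last inequality says
$$\ln\frac{q_k(x)}{q_{k+2}(x)}\le c+\frac2N\ln\frac1{q_k(x)}.\tag{4}$$
Average (4) over $x\sim q_k$. Relative entropy is nonnegative and entropy is at most $\ln n$, so $c\ge-2(\ln n)/N$. Since $1-t\le\ln(1/t)$, (4) also gives
$$\tau_k=\mathbb E_{q_k}\Bigl(1-\frac{q_{k+2}}{q_k}\Bigr)_+\le\max\{c,0\}+\frac{2\ln n}N\le c+\frac{4\ln n}N.$$

(b) We have $\langle f_k,f_{k+2}\rangle=F_{k+1}$. So (1) gives $\tau_k^2\le1-e^{-(r_{k+1}-r_k)}\le r_{k+1}-r_k$. ∎

### 3.2 Normalized frequencies

An estimate like Lemma 2(a) gives $\tau_k=O((\log n)/k)$, which sums to $O(\log^2n)$ over polynomially many depths. To save a logarithm, we charge the movement at depth $k$ to the relative entropy lost between depths $k/2$ and $k$. The total available loss is only $2\ln n$.

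**Theorem 1.** *For normalized frequencies and $p\in\{1,2\}$ we have $\Lambda_\infty=O(\log n)$. Thus the all-depths sketch of every node has expected size $O(\log n)$. Moreover, for $k\ge1$,*
$$\tau_k\le\min\Bigl\{\frac{8\ln n}k,\ 2n\,e^{-k/(2n^4)}\Bigr\}.\tag{5}$$

**Proof.** Let $v\ge0$ be the start vector, scaled so that $\|v\|_2=1$, and let $v_k=\bar B^kv$. The matrix $\bar B$ has norm one and fixes $\sqrt\delta$. Therefore $\|D^{1/2}v_k\|_1=\langle\sqrt\delta,v\rangle\ge1$ and $1/n\le\|v_k\|_2\le1$.

*Large depths.* The chain $P^2$ is the random walk with edge weights $BD^{-1}B$, whose nonzero entries are at least $1/n$. Suppose $P^2\phi=\lambda\phi$ with $\lambda<1$ and $\sum_x\delta(x)\phi(x)^2=1$. Some node has $|\phi|\ge1/n$, and $\phi$ changes sign on its component in this weighted graph. Cauchy–Schwarz along a path of at most $n$ edges shows that the Dirichlet form $1-\lambda$ is at least $n^{-4}$.

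Since $\bar B^2$ is similar to $P^2$, it follows that $\|v_k-v_{k+2}\|_2\le e^{-k/(2n^4)}$. Together with (2) and $\|D^{1/2}y\|_1\le n\|y\|_2$, this proves the second bound in (5). In particular
$$\sum_{k\ge n^6}\tau_k\le8n^5e^{-n^2/2}.\tag{6}$$
It remains to bound $\Lambda_K$ for $K=n^6$.

*The case $p=1$.* Let $\mu_k$ be the law of the walk at time $k$. Put $h_k=\mu_k/\delta$ and
$$\Phi_k=\sum_x\mu_k(x)\ln h_k(x)\in[-2\ln n,\,0].$$
We claim that for $1\le N\le k$,
$$\tau_k\le\frac{\Phi_{k-N}-\Phi_k+1/e}{N}.\tag{7}$$

Condition on the walk being at $x$ at time $k$. By reversibility, its position at time $k-N$ has law $y\mapsto P^N(x,y)h_{k-N}(y)/h_k(x)$. Let $\kappa(x)$ be the mean of $\ln(h_{k-N}(y)/h_k(x))$ under this law. It is the relative entropy of this law with respect to $P^N(x,\cdot)$, so $\kappa(x)\ge0$. Also
$$\sum_x\mu_k(x)\kappa(x)=\Phi_{k-N}-\Phi_k.$$
In particular $\Phi_k$ is nonincreasing.

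Assume $\tau_k>0$. Let $U=\{x:\mu_k(x)>\mu_{k+2}(x)\}$, $\alpha=\mu_k(U)$ and $\alpha'=\mu_{k+2}(U)$. Apply Lemma 1 with
$$S=\bar B,\qquad f=D^{-1/2}\mu_{k-N},\qquad g=D^{1/2}\mathbf 1_U.$$
Then $c_N=\alpha$ and $c_{N+2}=\alpha'$, and $X$ is the walk from time $k-N$ to time $k$ conditioned to end in $U$. With $a=P^N\mathbf 1_U$, the lemma reads
$$N\ln\frac{\alpha}{\alpha'}\le\mathbb E\ln\frac{h_{k-N}(X_0)}{h_k(X_N)}+\mathbb E\ln\frac1{a(X_0)}.$$
The first term equals $\alpha^{-1}\sum_{x\in U}\mu_k(x)\kappa(x)$, which is at most $(\Phi_{k-N}-\Phi_k)/\alpha$. The law of $X_0$ is $\mu_{k-N}\,a/\alpha$, so the second term is at most $\ln(1/\alpha)$ by Jensen's inequality. Now (7) follows from $\tau_k=\alpha-\alpha'\le\alpha\ln(\alpha/\alpha')$ and $\alpha\ln(1/\alpha)\le1/e$.

Taking $N=k$ in (7) gives the first bound in (5). Next take $N=\lceil k/2\rceil$ and sum over $k$. The decrement $\Phi_j-\Phi_{j+1}$ occurs only for $j+1\le k\le2j+1$, each time with coefficient at most $2/(j+1)$. Hence
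$$\Lambda_K\le1+4\ln n+\frac2e(1+\ln K).$$

*The case $p=2$.* Apply Lemma 2 with $S=\bar B$. Here $r_k\le0$ and $F_k\ge F_0/n^2$, so part (a) with $N=k$ gives the first bound in (5). Part (b) and summation by parts give
$$\sum_{k<K}(k+1)\tau_k^2\le Kr_K-\sum_{k<K}r_k\le\ln\frac{F_0}{F_K}\le2\ln n.$$
By Cauchy–Schwarz, $\Lambda_K\le\sqrt{2\ln n\,(1+\ln K)}$. ∎

### 3.3 Walk counts

On an irregular graph the walks may keep discovering denser regions, and entropy no longer limits their movement. The growth rate $r_k$ does, because it stays in an interval of length $O(\log n)$.

**Theorem 2.** *For walk counts, $\Lambda_K\le\sqrt{2K\ln n}$ if $p=2$, and $\Lambda_K=O(\sqrt K\log n)$ if $p=1$.*

**Proof.** For $f\ge0$ we have $\|f\|_p\le\|Bf\|_p\le n\|f\|_p$, so $0\le r_k\le p\ln n$. For $p=2$, Lemma 2(b) gives $\sum_{k<K}\tau_k^2\le2\ln n$, and we apply Cauchy–Schwarz.

For $p=1$ and $k\ge N$, Lemma 2(a) reads
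$$\tau_k\le\frac1N\sum_{i=1}^N\bigl[(r_k-r_{k-i})+(r_{k+1}-r_{k-i})\bigr]+\frac{4\ln n}N.$$
Summed over $N\le k<K$, the $i$-th bracket telescopes to at most $(2i+1)\ln n$. Thus
$$\Lambda_K\le N+(N+2)\ln n+\frac{4K\ln n}N.$$
Take $N=\lceil\sqrt K\rceil$. ∎

### 3.4 Lower bounds

We bound the number of *distinct* samples, so the results apply to every coordination scheme. Part (b) repeats the two-clique example from the introduction many times. Part (c) builds a graph in which a constant fraction of the walks never take a step back.

**Theorem 3.** *Let $n$ be sufficiently large. In each of the following cases there are a graph with at most $n$ nodes and a node $u$ with this property: any random variables $s^k$ with the walk count laws $q_u^k$ take, in expectation, the stated number of distinct values for $k\le K$.*

*(a) $\Omega(\log n)$ values, for $p\in\{1,2\}$ and $K=n$, on a regular graph.*

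*(b) $\Omega(\sqrt{K\log n})$ values, for $p\in\{1,2\}$ and any given $K$ with $\ln n\le K\le n^{1/30}$.*

*(c) $\Omega(K)$ values, for $p=1$ and some $K=\Theta((\log n/\log\log n)^2)$.*

**Proof.** If $U_1,\dots,U_J$ are disjoint and $q_u^{k_j}(U_j)=\Omega(1)$ for some depths $k_j\le K$, then the expected number of distinct samples is $\Omega(J)$. We exhibit such sets. In (b) and (c) we use only the entrywise bounds $A^ke_u\le f_u^k\le(I+A)^ke_u$.

**(a)** Take the cycle and the depths $k=4^j\le n/3$. For large $j$, the local central limit theorem shows that the nodes at distance in $[\sqrt k,2\sqrt k)$ from $u$ have probability $\Omega(1)$.

**(b)** Put
$$L=\tfrac13\ln n,\quad J=\lfloor\sqrt{KL}/5\rfloor,\quad t=\lfloor K/(5J)\rfloor,\quad k_j=\lceil3K/4\rceil+jt.$$
Then $J\le K/5$, $k_J\le K$ and $Lt/(2J)\ge1$. For $1\le j\le J$ let
$$\omega_j=L\Bigl(1+\frac jJ\Bigr),\qquad R_j=4L+\frac LJ\Bigl(k_0j+\frac{tj^2}2\Bigr),\qquad\psi_j(k)=k\omega_j-R_j.$$
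These lines are chosen so that
$$\psi_j(k_i)=\psi_i(k_i)-\frac{Lt}{2J}(i-j)^2\le\psi_i(k_i)-(i-j)^2.\tag{8}$$

Let $\ell_j$ be the least integer with $y_j:=(\ell_j+2-1/p)\omega_j-R_j\ge0$. Put $a_j=\lceil e^{y_j}\rceil$ and $\lambda_j=\lceil e^{\omega_j}\rceil$. Then $1\le\ell_j\le K/2+4$, $a_j\le\lambda_j$ and $\lambda_j\ge K^{10}$.

For each $j$, attach to $u$ a path with $\ell_j$ edges, and join its far end to $a_j$ nodes of a new clique $C_j$ of size $\lambda_j$. The graph has at most $1+J(K+n^{2/3}+1)\le n$ nodes.

Fix $k\in[3K/4,K]$ and consider walks of length $k$ from $u$, with steps that stay in place allowed. A walk has *class* $j$ if $j$ is the largest index of a clique that it visits. It is *direct* if it goes straight to $C_j$ and never leaves. There are $W_j=a_j\lambda_j^{k-\ell_j-1}$ direct walks, and their endpoints are uniform on $C_j$. They contribute a vector of $p$-norm
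$$Z_j=W_j\lambda_j^{1/p-1}\in\bigl[e^{\psi_j(k)},\,4e^{\psi_j(k)}\bigr].$$

We now count the other walks of class $j$. Let step $\theta$ be the first entry into $C_j$. Between the last preceding visit to $u$ and step $\theta$, the walk stays on the $j$-th path. In this segment, mark the first traversal of each of the $\ell_j$ path edges. Call a step *cheap* if it is unmarked and ends outside all cliques. A walk without cheap steps is direct.

Given $\theta$ and the positions of the cheap steps, the marked steps are the last $\ell_j$ non-cheap steps before $\theta$, and their moves are forced. A cheap step has at most $K$ choices, step $\theta$ has $a_j$, and each remaining step has at most $\lambda_j$. So the number of non-direct walks of class $j$ is at most
$$KW_j\sum_{b\ge1}(K^2/\lambda_j)^b\le2K^3W_j/\lambda_j\le Z_j.$$

Finally, at most $K^K$ walks visit no clique, and this is less than every $Z_j$. At depth $k=k_i$, (8) now gives
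$$\|f_u^k\|_p\le K^K+2\sum_jZ_j=O(Z_i).$$
At least half of the direct walks of class $i$ never stay in place. By Hölder's inequality, the restriction of $f_u^k$ to $C_i$ has $p$-norm at least $Z_i/2$. Hence $q_u^{k_i}(C_i)=\Omega(1)$ for every $i$.

**(c)** Let $N$ be the largest even integer with $N^2(2N)^{18N}\le n$. Put $K=N^2$ and $\rho=2N$. For $i=aN+r$ with $0\le a,r<N$, call $a$ the *block* of $i$, and let
$$n_i=\rho^{16N+2r},\qquad\lambda_i=\rho^{3N+4a-N\mathbf 1[r=0]}.$$
Take layers $V_i$ of size $n_i$. Join $V_{i-1}$ to $V_i$ by disjoint complete bipartite graphs, with forward degree $\lambda_i\sqrt{n_i/n_{i-1}}$ and backward degree $\lambda_i\sqrt{n_{i-1}/n_i}$. This is possible because both degrees are powers of $\rho$ between $\rho^N$ and $\rho^{8N}$. Choose $u\in V_0$ and keep its component.

Fix $k=aN+r$ with $r\ge N/2$. Consider a sequence of layers that starts at $V_0$ and makes $k$ moves, of which $b$ go backward. Say it ends at layer $k-2b=a'N+r'$, reaches maximal block $a''$, and makes its $t$-th move between layers $i_t-1$ and $i_t$. The number of walks from $u$ following it is $\rho^{r'}\prod_t\lambda_{i_t}$.

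Compare this with the straight sequence, where $i_t=t$. We always have $i_t\le t$. On each of the last $N/2$ moves, the block of $i_t$ is at most $a''$, against $a$ for the straight sequence. Also, at least $2a''-a'$ moves cross a block boundary, against $a$. So the exponent of $\rho$ is smaller by at least
$$2N(a-a'')+N(2a''-a'-a)+r-r'=2b.$$
There are at most $K^b$ such sequences, and $\sum_{b\ge1}K^b\rho^{-2b}=1/3$. Thus at least $3/4$ of the mass of $A^ke_u$ lies in $V_k$.

All degrees are at least $4K$, so the binomial expansion gives $\|(I+A)^ke_u\|_1\le2\|A^ke_u\|_1$. Hence $q_u^k(V_k)\ge3/8$ for $K/2$ values of $k$. ∎

### Discussion

In Theorem 3(c) the number of samples is $\Omega(\sqrt K\log n/\log\log n)$. At that depth the $L_1$ bound of Theorem 2 is tight up to a factor $\log\log n$, and $L_1$ samples can change more often than $L_2$ samples can on any graph. Symmetry is essential for the upper bounds, since the walk on a directed cycle has a new sample at every depth below $n$.

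The results extend to the cumulative counts $g^k=\sum_{i\le k}A^ie_u$. These satisfy the entrywise bounds used in Theorem 3(b) and (c). For the upper bounds, write
$$g^k=A^{k-b}g^b+g^{k-b-1}\qquad(k>b).$$
Every node starts at least two walks of length two, so $\|g^{k-b-1}\|_1\le2^{-b/2}\|g^k\|_1$. By (2), the $L_p$ distributions of $g^k$ and $A^{k-b}g^b$ are within $2\sqrt n\,2^{-b/2}$ of each other.

Take $b=\lceil2\log_2(nK)\rceil$ and apply our theorems to the start vector $g^b$. The bound on $\Lambda_K$ grows by $O(\log nK)$. As also $\Lambda_K\le K$, Theorem 2 persists up to constants. On a regular graph this argument gives $\Lambda_{n^7}=O(\log n)$. The larger depths contribute $O(1)$, by (5) and the choice $b=\lfloor k/2\rfloor$.

## 4 Building the sketches in near-linear time

A short sketch may still involve depths as large as a polynomial in $n$. We avoid iterating that far by using a geometric grid of depths and reaching each grid point with a linear system solver. Arithmetic on reals has unit cost, and $n$ is sufficiently large. We use two known tools. Each fails with probability at most $n^{-c}$, for any chosen constant $c$.

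- **Solvers** [10, 11]. Let $M$ be positive definite and diagonally dominant, with $O(m)$ nonzeros. There is a linear operator $Z$ with $(1-\eta)M^{-1}\preceq Z\preceq(1+\eta)M^{-1}$ that can be built and applied in time $m\,\mathrm{polylog}(n)\log(1/\eta)$.

- **Heavy hitters** [13, 14, 15]. There is a random matrix $\Pi$ with $\beta^{-2}\mathrm{polylog}\,n$ rows with the following property. For any fixed $y\in\mathbb R^n$, from $\Pi y$ one obtains in time $\beta^{-2}\mathrm{polylog}\,n$ a sparse vector $\hat y$ with $\|\hat y-y\|_\infty\le\beta\|y\|_2$, and a number $\nu\in[\|y\|_2,2\|y\|_2]$.

The next lemma adapts to matrix powers the approach of Orecchia, Sachdeva and Vishnoi [12] to the matrix exponential.

**Lemma 3.** *For $k\le n^7$, with high probability one can build a linear operator within $n^{-14}$ of $\bar B^k$ in spectral norm. Building and applying it take time $m\,\mathrm{polylog}\,n$.*

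**Proof.** Let $j=\lfloor k/2\rfloor$ and $L=C\lceil\ln n\rceil$ for a large integer $C$. It suffices to approximate $\bar B^{2j}$. If $j<L$ we multiply directly, so assume $j\ge L$.

The map $\sigma(w)=1-w/(j+1-jw)$ is an involution of $[0,1]$. Hence $\bar B^{2j}=\varphi(W)$, where $\varphi(w)=\sigma(w)^j$ and $W=\sigma(\bar B^2)$. The map $\sigma$ sends the complex unit disc to the disc with diameter $[0,\frac{2j+2}{2j+1}]$. So $|\varphi|\le2$ there, and all Taylor coefficients of $\varphi$ have modulus at most $2$.

Let $T$ consist of the first $L^2$ Taylor terms, and define the polynomial $\chi(w)=\Pr[\mathrm{Bin}(L^2,1-w)\ge L/2]$. On $[0,1]$, direct estimates and Chernoff bounds give:

- $1-\chi\le e^{-L/8}$ for $w\le1-1/L$;
- $\varphi\le e^{-L/4}$ for $w\ge1-1/L$;
- $|T-\varphi|\le16Le^{-L/8}$ for $w\le1-1/(8L)$;
- $|\chi T|\le2L^2e^{-L/8}$ for $w\ge1-1/(8L)$.

Thus $|\chi T-\varphi|=O(L^2e^{-L/8})$ on $[0,1]$. The polynomial $\chi T$ has degree below $2L^2$ and coefficients of size $e^{O(L^2)}$. It therefore suffices to apply $W$ at most $2L^2$ times, with accuracy $e^{-O(L^2)}$.

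Applying $W$ requires inverting
$$(j+1)I-j\bar B^2=\bigl(\sqrt{j+1}\,I-\sqrt j\,\bar B\bigr)\bigl(\sqrt{j+1}\,I+\sqrt j\,\bar B\bigr).$$
Multiplied by $D^{1/2}$ on both sides, each factor becomes positive definite and diagonally dominant. Its inverse has norm polynomial in $n$, so the solver reaches this accuracy in time $m\,\mathrm{polylog}\,n$. ∎

Noisy estimates could lengthen the lists by switching between nearly tied candidates. To prevent this, the algorithm records a sample only when it can certify it. Put
$$\theta=\frac{\varepsilon}{64\ln n},\qquad\gamma=\frac\varepsilon4,\qquad\beta=\frac{\gamma^{3/2}}{100\sqrt{1+\ln n}}.$$

**Algorithm 1 (one coordinate, all depths).**

1. Draw the $\xi_x$ and let $R=\mathrm{diag}\bigl(\delta(x)^{1/p-1/2}\xi_x^{-1/p}\bigr)$.
2. Starting from $0$ and from $1$, generate grid depths by $k\mapsto k+2+2\lfloor\theta k\rfloor$, up to and including the first depth beyond $n^6$.
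3. For each grid depth $k$, in increasing order:
   - Draw $\Pi$ and apply the operator of Lemma 3 to the rows of $\Pi R$. Each node $u$ obtains $\Pi\tilde z$, where $\tilde z$ approximates $z=R\bar B^ke_u$.
   - Each node decodes $\hat z$ and $\nu$. It *accepts* $x$ if $\hat z(x)$ exceeds all other coordinates by more than $4\beta\nu$.
   - If $u$ accepts $x$, it appends $(k,x)$ to its list, unless its last entry of that parity already holds $x$.

**Theorem 4.** *For normalized frequencies and $1/n\le\varepsilon\le1$, Algorithm 1 runs in time $m\varepsilon^{-4}\mathrm{polylog}\,n$. Every list has expected size $O(\log n)$. For each node $u$ and each $k\ge0$, the lookup returns $s_u^k$ with probability at least $1-\varepsilon$.*

**Proof.** There are $O(\varepsilon^{-1}\log^2n)$ grid depths, and $\Pi$ has $\varepsilon^{-3}\mathrm{polylog}\,n$ rows. This gives the running time.

With probability at least $1-n^{-2}$, all solver and decoder calls succeed and all $\xi_x$ lie in $[n^{-7},n]$. On this event $\|R\|\le n^8$ and $\|z\|_2\ge n^{-2}$, so $\|\tilde z-z\|_2\le\beta\|z\|_2/2$. Consequently
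$$\|\hat z-z\|_\infty\le2\beta\nu,\qquad\nu\le3\|z\|_2.$$
An accepted node is therefore the maximizer of $z$, which is $s_u^k$. So the list is no longer than the exact all-depths sketch, and Theorem 1 applies. The failure event adds $O(1)$ to the expected size.

On the same event, $u$ accepts whenever the two largest entries of $z$ differ by more than $24\beta\|z\|_2$. We show that this gap occurs with probability at least $1-2\gamma$. Let $q=q_u^k$ and $t_x=\xi_x/q(x)$, and let $t\le t'$ be the two smallest values. The entry $z(x)$ is proportional to $t_x^{-1/p}$.

The variable $t$ is standard exponential. Given $t$ and the winner, $t'-t$ is exponential with rate at most one. Hence $\Pr[t'\le(1+\gamma)t]\le\gamma$. Outside this event the gap is at least $\gamma\|z\|_\infty/4$.

Next, for $0<a<1$,
$$\Pr[t/t_x>a]=\frac{q(x)}{q(x)+a(1-q(x))}\le\min\{1,q(x)/a\}.$$
Integrating over $a$ and summing over $x$ gives
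$$\mathbb E\frac{\|z\|_2^2}{\|z\|_\infty^2}\le\sum_x\mathbb E\frac t{t_x}\le\sum_xq(x)\Bigl(1+\ln\frac1{q(x)}\Bigr)\le1+\ln n.$$
By Markov's inequality, $\|z\|_\infty\ge\|z\|_2\sqrt{\gamma/(1+\ln n)}$ except with probability $\gamma$. When both bounds hold, the gap is at least $25\beta\|z\|_2$.

Finally, for any depth $k$, let $k^-\le k$ be the last grid depth of the same parity. By (5) and (6), $\mathrm{TV}(q_u^{k^-},q_u^k)\le\varepsilon/8$. By (3), $s_u^{k^-}=s_u^k$ except with probability $\varepsilon/4$. The total error probability is at most $n^{-2}+2\gamma+\varepsilon/4\le\varepsilon$. ∎

With $d$ coordinates, the Hamming kernel of two nodes is a step function of the depth on each parity class, with $O(d\log n)$ expected steps. Merging their lists evaluates it at all depths.

## 5 Related work

**Coordinated local sampling.** The LoNe Sampler [1] works at a fixed depth. All-distances sketches [2, 3] cover all depths, but depend only on which nodes have been reached. The rescaling and gap test in Algorithm 1 follow streaming $L_p$ samplers, especially that of Jayaram and Woodruff [16].

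**Regularity of walks in time.** The closest bound we know to Theorem 1 is $\sum_x\sup_kP^k(u,x)=O(\log n)$, which Norris, Peres and Zhai [4] derive from Starr's maximal inequality. They also show its tightness on the cycle. That bound controls how high each probability gets, but not how often it rises and falls. It follows from Theorem 1, up to the constant.

Sağlam [5] proved $c_{N+2}\ge c_N^{1+2/N}$ for unit vectors $f,g$, and endpoint terms like those of Lemma 1 appear within his proof. His inequality, used as in Lemma 2(a), yields $O(\log^2n)$ on regular graphs. The improvement to $O(\log n)$ comes from (7). Lemma 2(b) rests on the classical log-convexity of norms in power iteration.

**Entropy and speed.** Shkolnikov [8] studies reversible chains through entropy increments over doubling times. For continuous-time processes, Nishiyama and Hasegawa [9] bound the Fisher information in time by entropy production divided by $t^2$. This is a form of the thermodynamic uncertainty relation, and it could replace (7) in a continuous-time version of Theorem 1.

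Its discrete analogue, $\tau_k=O(\sqrt{\log n}/k)$, is false for the walks considered here. From the root of a complete tree of degree $\log n$, the walk has $\tau_k=1-o(1)$ up to depth $\Theta(\log n/\log\log n)$.

## 6 Conclusions and future work

With degree normalization, storing coordinated $L_1$ or $L_2$ samples for every depth costs only a logarithmic factor more than storing them for one depth, as it does for uniform sampling. For raw walk counts the factor can be about the square root of the largest depth.

Two questions remain. For $L_1$ walk counts and $K$ polynomial in $n$, is the worst case $\sqrt{K\log n}$, $\sqrt K\log n$, or in between? And can the sketches for walk counts be built in time about $m\sqrt K$?
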